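# Asymmetric Embeddings for Hamming Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders and linear classifiers decide whether two records match from a single inner product. Göös, Harms, Imbach and Sokolov showed that the test "Hamming distance less than $k$" can be decided in this way in a dimension that does not depend on the number of attributes. Their construction uses about $16^k$ dimensions when the answer is the sign of the inner product. When the answer is whether the inner product vanishes, they left the optimal dimension between $2^k$ and $4^k$.

We show that the second dimension is exactly $2^k$. This also determines the optimal mistake bound for learning Hamming balls with one-sided error. For the sign problem, we reduce the dimension to $O((1+\sqrt2)^k)$. The bound holds for every rule of the distance that is constant from $k$ onward. We then prove that the base $1+\sqrt2$ is optimal, for each such rule whose last change is at $k$, among linear recurrent encoders of any finite width on an unbounded vocabulary. This class contains our construction and all polynomial maps of finite-dimensional linear sketches. Optimality of this base among arbitrary embeddings remains open.

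## 1 Introduction

Near-duplicate detection, record linkage and dense retrieval are often implemented with two maps. One sends records to vectors, the other sends queries to vectors, and their inner product decides the match. The dimension of these vectors controls storage and search cost, and its limits have recently received much attention [15, 16]. In learning theory, the same quantity is the *dimension complexity* of a concept class: the smallest number of features in which all its concepts become halfspaces [2].

### 1.1 Sparse Binary Data and Distance Rules

A record is a finite set of attributes, or equivalently a binary vector. The Hamming distance $\operatorname{dist}(x,y)$ is the number of attributes present in exactly one of $x$ and $y$. For instance, take the query {steel, water, bottle} and the two listings

1. {steel, water, bottle, large},
2. {glass, water, bottle}.

Their distances from the query are 1 and 2. A duplicate detector that tolerates one differing word should accept the first and reject the second. We will show that 7 real numbers per record suffice for this test, whatever the size of the vocabulary or the length of the records.

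More generally, a *distance rule* is a function $\pi:\{0,1,2,\dots\}\to\{-1,+1\}$. It has *order* $k\ge1$ if it is constant on $\{k,k+1,\dots\}$ and $\pi(k-1)\ne\pi(k)$. The Hamming ball "$\operatorname{dist}<k$" and the Hamming sphere "$\operatorname{dist}=k-1$" both have order $k$.

### 1.2 The Minimum Dimension Problem

We seek maps $u,v$ from sets to $\mathbb R^d$, with $d$ as small as possible. A *sign embedding* of $\pi$ satisfies

$$\pi(\operatorname{dist}(x,y))\,\langle u(x),v(y)\rangle>0\qquad\text{for all }x,y. \tag{1}$$

A *zero test* of order $k$ satisfies

$$\langle u(x),v(y)\rangle=0\iff \operatorname{dist}(x,y)<k. \tag{2}$$

For $x,y\subseteq[n]$, the smallest $d$ in (1) is the *sign-rank*, or dimension complexity. The smallest $d$ in (2) is the *support-rank*.

### 1.3 Shortcomings of Determinant Based Embeddings

Hatami, Hatami, Pires, Tao and Zhao [7] conjectured that the sign-rank must grow with $n$, even for distance one. Göös, Harms, Imbach and Sokolov [6] refuted this. They built a zero test from a $k\times k$ determinant and squared it to obtain a sign embedding. To our knowledge, theirs are the best bounds independent of $n$. The nearly tight results of [4] concern the gap version of the problem, in which most distances are unconstrained.

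The determinant construction loses in two places. Its zero test has nearly $4^k$ coordinates, while the known lower bound is $2^k$. Squaring the test then squares the dimension.

### 1.4 Our Contributions

We first close the support-rank gap. For all $n\ge k$, the optimal zero test has dimension exactly $2^k$ (Theorem 1). Consequently, the optimal mistake bound for learning Hamming balls without false positives is exactly $2^k-1$ (Corollary 1).

We then construct sign embeddings without squaring. Every rule of order $k$ has a sign embedding of dimension

$$d_k=\tfrac12\Big((1+\sqrt2)^{k+1}+(1-\sqrt2)^{k+1}\Big),\qquad d_1,d_2,d_3,\ldots=3,7,17,41,99,\dots$$

A single pair of encoders works for all finite subsets of $\mathbb N$ (Theorem 2).

Finally, we show that any pair of linear recurrent encoders with this property needs dimension at least $2d_k/(3(k+2))$, however large its hidden state (Theorem 3). This determines the exponential growth rate in that model for every distance rule of order $k$.

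## 2 Background

### 2.1 Known Bounds

**Fact 1** ([6], Theorem 3.1 and Lemma 4.6). *For $n\ge k$, the support-rank in (2) lies between $2^k$ and $4^k$. Every rule of order $k$ has sign-rank $2^{O(k\log k)}$.*

The zero test in [6] has $\binom{2k}{k}$ coordinates. Squaring it gives sign-rank at most $1+\binom{2k}{k}^2$ for Hamming balls. We use these results only for comparison.

### 2.2 Linear Recurrent Embeddings

**Definition 1.** Maps $u,v$ from the finite subsets of $\mathbb N$ to $\mathbb R^d$ are *linear recurrent* if, for some finite width $W$, they are linear functions of hidden states $\varphi(x),\psi(y)\in\mathbb R^W$ satisfying

$$\varphi(x\cup\{s\})=A_s\varphi(x)\quad(s>\max x),\qquad \psi(y\cup\{s\})=B_s\psi(y)\quad(s>\max y).$$

The initial states $\varphi(\emptyset),\psi(\emptyset)$ and the matrices $A_s,B_s$ are arbitrary. The dimension of the embedding is $d$, and $W$ is not charged.

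Any polynomial map of a finite-dimensional sketch $\sum_{i\in x}z_i$ is linear recurrent. Take the hidden state to be all monomials in the sketch up to the required degree, on which translation by $z_s$ acts linearly. The determinant features of [6] are polynomial maps of such a sketch.

### 2.3 Two Integer Sequences

The numbers $d_k$ satisfy

$$d_{-1}=d_0=1,\qquad d_k=2d_{k-1}+d_{k-2}. \tag{3}$$

All of them are odd. The *Delannoy numbers* are defined by $D(a,0)=D(0,b)=1$ and

$$D(a,b)=D(a-1,b)+D(a,b-1)+D(a-1,b-1). \tag{4}$$

The sums $\sum_{a+b=m}D(a,b)$ begin with $1,2$ and obey the recurrence in (3). The sum for $m=k+1$ is therefore at least $d_k$, and

$$\max_{a+b=k+1}D(a,b)\ge \frac{d_k}{k+2}. \tag{5}$$

## 3 A Construction of an Optimal Zero Test

The determinant test is close to the exterior algebra method for set pairs, as used by Füredi [5]. We use a Clifford algebra instead, in the spirit of the classical pairing of pure spinors [3].

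Let $\mathcal C$ be the real algebra generated by $e_1,\dots,e_{k+1}$, with $e_i^2=1$ and $e_ie_j=-e_je_i$ for $i\ne j$. The increasing products of distinct generators form a basis. Those of even length span a subalgebra of dimension $2^k$. Write $\operatorname{top}(z)$ for the coefficient of $e_1\cdots e_{k+1}$ in $z$.

We identify $\mathbb R^{k+1}$ with the span of the generators. A unit vector $a$ satisfies $a^2=1$, and $z\mapsto aza=2\langle a,z\rangle a-z$ is an orthogonal map of $\mathbb R^{k+1}$.

We pad the two inputs differently. Append one bit to $x\in\{0,1\}^n$ so that the result $\hat x$ has even weight. Append one bit to $y$ so that $\hat y$ has weight congruent to $k+1$ modulo 2. The distance $\ell=\operatorname{dist}(\hat x,\hat y)$ is congruent to $k+1$, and it exceeds $\operatorname{dist}(x,y)$ by 0 or 1. Hence

$$\operatorname{dist}(x,y)\ge k\iff \ell\ge k+1. \tag{6}$$

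Draw independent uniform unit vectors $a_1,\dots,a_{n+1}\in\mathbb R^{k+1}$. Put $c_i(z)=a_1^{z_1}\cdots a_i^{z_i}$ and define

$$f(x,y)=\operatorname{top}\big(c_{n+1}(\hat x)\,c_{n+1}(\hat y)^{-1}\big).$$

**Theorem 1.** *For all $n\ge k\ge1$, the minimum dimension of a zero test of order $k$ on $\{0,1\}^n$ is exactly $2^k$.*

*Proof.* For fixed $y$, the score $f(x,y)$ is linear in $c_{n+1}(\hat x)$, which lies in the even subalgebra. So $f$ is an inner product in dimension $2^k$.

Fix $x,y$ and put $b_i=c_{i-1}(\hat y)\,a_i\,c_{i-1}(\hat y)^{-1}$. Conditionally on $a_1,\dots,a_{i-1}$, this is a fixed orthogonal image of $a_i$. The $b_i$ are therefore independent uniform unit vectors. Moreover,

$$c_i(\hat x)c_i(\hat y)^{-1}=c_{i-1}(\hat x)c_{i-1}(\hat y)^{-1}\,b_i^{\hat x_i+\hat y_i}.$$

It follows that $f(x,y)=\operatorname{top}(b_{i_1}\cdots b_{i_\ell})$, where $i_1<\dots<i_\ell$ are the positions at which $\hat x$ and $\hat y$ differ.

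If $\ell\le k$, this coefficient is zero. If $\ell\ge k+1$, it is a multilinear form in $\ell$ vectors. The form equals 1 at $(e_1,\dots,e_{k+1},e_1,\dots,e_1)$, because $\ell-k-1$ is even. It is therefore nonzero almost surely. By (6) and a union bound, $f$ satisfies (2) almost surely.

The lower bound is the one in [6]. On a $k$-dimensional subcube, each point is at distance $k$ only from its antipode. The score matrix on this subcube has exactly one nonzero entry in each row and column, so it has rank $2^k$. ∎

### 3.1 Learning with One-Sided Error

**Corollary 1.** *Let $n\ge k$. Among deterministic online learners for the balls $\{x:\operatorname{dist}(x,y)<k\}$ that never give a false positive, the optimal mistake bound is $2^k-1$.*

*Proof.* Run the closure algorithm [8] in the feature space: predict positive exactly when $u(x)$ lies in the span of the earlier positive examples. All positive examples lie in the hyperplane $v(y)^\perp$, so there are no false positives. Each mistake increases the dimension of the span, so there are at most $2^k-1$ mistakes.

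For the lower bound, present $2^k-1$ distinct points of a $k$-dimensional subcube and label them all positive. This is consistent with a ball. At each step, the ball centered at the antipode of the current point excludes that point and contains all earlier ones. The learner must therefore predict negative every time. ∎

The same span argument bounds by $2^k$ the length of any sequence of binary pairs with $\operatorname{dist}(x_i,y_i)\ge k$ and $\operatorname{dist}(x_i,y_j)<k$ for $i<j$. Alon, Jin and Sudakov [1] proved this bound, over all alphabets, under the stronger assumption that the second condition holds for all $i\ne j$.

### 3.2 Shortcomings

The nonzero values of $f$ can have either sign. The function $\delta-f^2$, for small $\delta>0$, gives a sign embedding of the ball, but its natural dimension bound is $\binom{2^k+1}{2}+1$. To do better, we control the signs directly.

## 4 Sign Embeddings of Dimension $d_k$

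We add one attribute at a time, each at a new scale. This is similar in spirit to the deformed cubes of Joswig and Ziegler [9], although the invariant that we maintain is different.

Suppose that $UV$ is the score matrix on the subsets of $[n]$. For an invertible matrix $g$, extend it to the subsets of $[n+1]$ by

$$\begin{pmatrix}U\\Ug\end{pmatrix}\begin{pmatrix}V&g^{-1}V\end{pmatrix}=\begin{pmatrix}UV&Ug^{-1}V\\UgV&UV\end{pmatrix}. \tag{7}$$

The second block of rows and of columns corresponds to the sets containing $n+1$. Agreement on the new attribute leaves the score unchanged. We need *both* $g$ and $g^{-1}$ to shift the rule by one unit of distance, and we need to be able to repeat the step.

### 4.1 Towers of Embeddings

Fix a rule $\pi$ of order $k$ and put $\pi_i(t)=\pi(t+k-i)$ for $0\le i\le k$. Then $\pi_k=\pi$, the rule $\pi_0$ is constant, and $\pi_i(t+1)=\pi_{i-1}(t)$.

**Definition 2.** A *tower of height $j$ on $[n]$* consists of matrices $U_i\in\mathbb R^{2^n\times d_i}$ and $V_i\in\mathbb R^{d_i\times 2^n}$ for $0\le i\le j$, and full-rank matrices $Q_i\in\mathbb R^{d_i\times d_{i-1}}$ and $P_i\in\mathbb R^{d_{i-1}\times d_i}$ for $1\le i\le j$, such that:

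- **(T1)** the $(x,y)$ entry of $U_iV_i$ is nonzero and has sign $\pi_i(\operatorname{dist}(x,y))$;
- **(T2)** $U_{i-1}=U_iQ_i$ and $V_{i-1}=P_iV_i$;
- **(T3)** $P_iQ_i=0$.

By (3), we can split $\mathbb R^{d_i}$ into blocks of sizes $m,r,m$, where $m=d_{i-1}$ and $r=d_{i-2}$. Condition (T3) says that the image of $Q_i$ lies in the kernel of $P_i$. After a change of basis, $Q_i$ and $P_i$ are therefore

$$Q=\begin{pmatrix}I\\0\\0\end{pmatrix},\qquad P=\begin{pmatrix}0&0&I\end{pmatrix}. \tag{8}$$

A tower of height $k$ exists for $n=0$. Use (8) at every level, start with $U_0=1$ and $V_0=\pi_0(0)$, and set

$$U_i=\begin{pmatrix}U_{i-1}&e^{\mathsf T}&0\end{pmatrix},\qquad V_i=\begin{pmatrix}0\\ \pi_i(0)\,e\\V_{i-1}\end{pmatrix},$$

where $e$ is a unit vector in $\mathbb R^{d_{i-2}}$.

### 4.2 Adding One Attribute

The next lemma produces the transition matrix at one level from the transition matrix $h$ at the level below. The middle block has to be as large as the rank of $h+h^{-1}$. This is the source of the term $d_{k-2}$ in (3).

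**Lemma 1.** *Let $m,r$ be odd, let $P,Q$ be as in (8), and let $h$ be an invertible $m\times m$ matrix with $\operatorname{rank}(h+h^{-1})\le r$. For every $\varepsilon>0$ there are an invertible matrix $g_\varepsilon$ of size $2m+r$ and matrices $P_\varepsilon,Q_\varepsilon$ with*

$$\operatorname{rank}(g_\varepsilon+g_\varepsilon^{-1})=m,\qquad P_\varepsilon Q_\varepsilon=0,$$

*such that, as $\varepsilon\to0$,*

$$\varepsilon^2g_\varepsilon^{\pm1}\to QP,\qquad Q_\varepsilon\to Q,\qquad g_\varepsilon Q_\varepsilon\to Qh,\qquad P_\varepsilon\to P,\qquad P_\varepsilon g_\varepsilon^{-1}\to h^{-1}P. \tag{9}$$

*Proof.* We first construct a matrix $c$, with inverse $\bar c$, whose blocks of sizes $m,r,m$ satisfy

$$c_{13}=\bar c_{13}=I,\qquad \operatorname{rank}(c+\bar c)=m. \tag{10}$$

Take one coordinate from each block. On these three coordinates, use the inverse pair

$$\begin{pmatrix}\frac12&-1&1\\[2pt] \frac12&0&-1\\[2pt] \frac14&\frac12&\frac12\end{pmatrix},\qquad \begin{pmatrix}\frac12&1&1\\[2pt] -\frac12&0&1\\[2pt] \frac14&-\frac12&\frac12\end{pmatrix}.$$

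Their sum has rank 1. The remaining blocks have even sizes $m-1,r-1,m-1$. Choose real matrices $\Omega,\Omega'$ of sizes $m-1,r-1$ whose squares are $-I$, and use the inverse pair

$$\begin{pmatrix}\Omega&0&I\\0&\Omega'&0\\0&0&\Omega\end{pmatrix},\qquad \begin{pmatrix}-\Omega&0&I\\0&-\Omega'&0\\0&0&-\Omega\end{pmatrix}.$$

Their sum has rank $m-1$. The direct sum of the two pairs satisfies (10).

Since $h+h^{-1}$ has rank at most $r$, there are $Y_2\in\mathbb R^{m\times r}$ and $X_2\in\mathbb R^{r\times m}$ with

$$(Y_2-c_{12})(X_2-\bar c_{23})=-(h+h^{-1}).$$

Put $X_3=h-c_{11}-c_{12}X_2$ and $Y_1=h^{-1}-Y_2\bar c_{23}-\bar c_{33}$, and let

$$X=\begin{pmatrix}I\\X_2\\X_3\end{pmatrix},\qquad Y=\begin{pmatrix}Y_1&Y_2&I\end{pmatrix}.$$

By (10), the first block of $cX$ is $h$ and the last block of $Y\bar c$ is $h^{-1}$. The $(1,3)$ block of $c\bar c=I$ gives $c_{11}+c_{12}\bar c_{23}+\bar c_{33}=0$. Therefore

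$$YX=Y_1+Y_2X_2+X_3=h+h^{-1}+(Y_2-c_{12})(X_2-\bar c_{23})=0.$$

Finally, let $\Delta=\operatorname{diag}(\varepsilon^{-1}I,\,I,\,\varepsilon I)$ and define

$$g_\varepsilon=\Delta c\Delta^{-1},\qquad Q_\varepsilon=\varepsilon\Delta X,\qquad P_\varepsilon=\varepsilon Y\Delta^{-1}.$$

The rank statement follows from (10), and $P_\varepsilon Q_\varepsilon=\varepsilon^2YX=0$. The matrices $\varepsilon\Delta$ and $\varepsilon\Delta^{-1}$ tend to the projections onto the first and last blocks, respectively. Together with $g_\varepsilon Q_\varepsilon=\varepsilon\Delta\,cX$ and $P_\varepsilon g_\varepsilon^{-1}=Y\bar c\,\varepsilon\Delta^{-1}$, this gives all the limits in (9). ∎

**Lemma 2.** *For every tower of height $j$ on $[n]$, there are an invertible $g$ with $\operatorname{rank}(g+g^{-1})\le d_{j-1}$ and a tower of height $j$ on $[n+1]$ whose top matrices are*

$$U_j'=\begin{pmatrix}U_j\\U_jg\end{pmatrix},\qquad V_j'=\begin{pmatrix}V_j&g^{-1}V_j\end{pmatrix}.$$

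*Proof.* We use induction on $j$. For $j=0$, take $g=1$.

For $j\ge1$, apply the induction hypothesis to levels $0,\dots,j-1$. We obtain a matrix $h$ with $\operatorname{rank}(h+h^{-1})\le d_{j-2}$ and a tower $(U_i',V_i',P_i',Q_i')_{i<j}$ on $[n+1]$. Work in a basis in which $Q_j,P_j$ have the form (8), and take $g=g_\varepsilon$ from Lemma 1.

By (9) and (T2),

$$\varepsilon^2U_jg_\varepsilon^{\pm1}V_j\to U_jQPV_j=U_{j-1}V_{j-1}.$$

For small $\varepsilon$, the $(x,y)$ entries of both off-diagonal blocks in (7) therefore have sign $\pi_{j-1}(\operatorname{dist}(x,y))=\pi_j(\operatorname{dist}(x,y)+1)$. The diagonal blocks are unchanged. This proves (T1) at level $j$.

Again by (9),

$$U_j'Q_\varepsilon\to\begin{pmatrix}U_{j-1}\\U_{j-1}h\end{pmatrix}=U_{j-1}',\qquad P_\varepsilon V_j'\to\begin{pmatrix}V_{j-1}&h^{-1}V_{j-1}\end{pmatrix}=V_{j-1}'.$$

Use $P_\varepsilon,Q_\varepsilon$ at level $j$, keep $P_i',Q_i'$ for $i<j$, and recompute the lower embeddings from $U_j',V_j'$ by (T2). Conditions (T2) and (T3) then hold exactly.

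The recomputed embeddings converge to $U_i',V_i'$. Since (T1) consists of finitely many strict inequalities, it holds at all levels for small $\varepsilon$. The matrices $P_\varepsilon,Q_\varepsilon$ have full rank for small $\varepsilon$ as well. ∎

Start from the tower of height $k$ for $n=0$, and call its top row and column vectors $u_0$ and $v_0$. Applying Lemma 2 repeatedly gives matrices $g_1,g_2,\dots$. Each step leaves the top-level vectors of all earlier sets unchanged. For $x=\{i_1<\dots<i_p\}$ and $y=\{j_1<\dots<j_q\}$, these vectors are

$$u(x)^{\mathsf T}=u_0\,g_{i_1}\cdots g_{i_p},\qquad v(y)=g_{j_q}^{-1}\cdots g_{j_1}^{-1}\,v_0.$$

By (T1), they satisfy (1). We have proved the following.

**Theorem 2.** *Every distance rule of order $k$ has a linear recurrent sign embedding of dimension $d_k$ on the finite subsets of $\mathbb N$. In particular, its sign-rank on $\{0,1\}^n$ is at most $d_k$ for every $n$.*

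### 4.3 Categorical Data and Set Overlap

**Corollary 2.**

1. *For strings of equal length over any finite alphabet, every rule of order $k$ has sign-rank at most $d_{2k-1}$.*
2. *For sets of size at most $M$, the test $|x\cap y|\ge M-\ell$ has sign-rank at most $d_{2\ell+1}$, independently of $M$ and of the vocabulary.*
3. *On binary strings, every rule of order $k$ has unbounded-error communication complexity at most $k\log_2(1+\sqrt2)+O(1)$.*

*Proof.* One-hot encoding doubles distances, and $t\mapsto\pi(\lceil t/2\rceil)$ has order $2k-1$. This gives the first statement.

For the second, use the asymmetric padding of Shrivastava and Li [14]. Fill records and queries up to size $M$ from two disjoint pools of dummy attributes. The overlap is unchanged, and the distance becomes $2(M-|x\cap y|)$.

The third statement follows from the theorem of Paturi and Simon [11] that this communication complexity is the binary logarithm of the sign-rank, up to an additive constant. ∎

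## 5 Why the Base $1+\sqrt2$ Is Optimal for Recurrent Encoders

We add a very late attribute to the record, to the query, or to both, and pass to a limit. These three operations will give the three terms of (4).

**Theorem 3.** *Let $\pi$ have order $k$. Every linear recurrent sign embedding of $\pi$ on the finite subsets of $\mathbb N$ has dimension at least*

$$\frac23\max_{a+b=k+1}D(a,b)\ \ge\ \frac{2d_k}{3(k+2)}.$$

### 5.1 Score Forms and Their Limits

Fix hidden states as in Definition 1, and an integer $p_{\max}$ that bounds all set sizes below. For an infinite $I\subseteq\mathbb N$, let

$$\Phi_p=\operatorname{span}\{\varphi(x):x\subset I,\ |x|=p\},\qquad \Psi_p=\operatorname{span}\{\psi(y):y\subset I,\ |y|=p\}.$$

Choose $I$ to minimize $\sum_{p\le p_{\max}}(\dim\Phi_p+\dim\Psi_p)$. Every infinite subset of $I$ then gives the same spaces. From now on, all attributes lie in $I$. For a bilinear form $M$ on $\Phi_p\times\Psi_q$, write $M(x,y)$ for $M(\varphi(x),\psi(y))$. The choice of $I$ has two consequences.

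- **(S1)** A form that vanishes on all disjoint pairs $x,y$ is zero. To see this, split $I$ into two infinite parts, and use one to span $\Phi_p$ and the other to span $\Psi_q$.
- **(S2)** For all large $s$, we have $A_s\Phi_{p-1}\subseteq\Phi_p$, because finitely many sets span $\Phi_{p-1}$. As $s$ ranges over any infinite set $J$ of such indices, these images span $\Phi_p$, because the $p$-subsets of $J$ do. The same holds for $B_s$ and $\Psi_q$.

**Definition 3.** For $a,b,w\ge0$, a form $M$ on $\Phi_{a+w}\times\Psi_{b+w}$ has *type $(a,b,w)$* if $M\ne0$ and

$$M(x,y)\ge0\ \text{ when }|x\cap y|\le w,\qquad M(x,y)\le0\ \text{ when }|x\cap y|=w+1.$$

It is *flat* if, in addition, $M(x,y)=0$ whenever $|x\cap y|=w+1$.

A *row limit* of $M$ is a nonzero limit of positive multiples of $M(A_s\,\cdot,\cdot)$, as $s\to\infty$ along an infinite set. *Column limits* and *joint limits* are defined in the same way from $M(\cdot,B_s\,\cdot)$ and $M(A_s\,\cdot,B_s\,\cdot)$.

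For fixed $x,y$ and large $s$, these three forms take the values $M(x\cup\{s\},y)$, $M(x,y\cup\{s\})$ and $M(x\cup\{s\},y\cup\{s\})$. Hence, when the indices are nonnegative, the three limits have types

$$(a-1,b,w),\qquad(a,b-1,w),\qquad(a,b,w-1).$$

Taking a limit does not increase the rank, and it preserves flatness. By (S1), a flat form with $w=0$ has no joint limit.

We need a standard expansion of a sequence of vectors. A much stronger Ramsey-type version is due to Pór [12].

**Lemma 3.** *Every sequence $(z_s)$ in a finite-dimensional real space has a subsequence on which $z_s=\sum_{i=1}^m\sigma_i(s)z^i$. Here $m\ge0$, the $z^i$ are fixed nonzero vectors, $\sigma_i(s)>0$, and $\sigma_{i+1}(s)/\sigma_i(s)\to0$.*

*Proof.* If infinitely many terms vanish, take $m=0$. Otherwise, pass to a subsequence on which $z_s/\|z_s\|\to z^1$, and put $\sigma_1(s)=\langle z_s,z^1\rangle$. This is eventually positive. The remainder is orthogonal to $z^1$ and has norm $o(\sigma_1(s))$. Apply induction on the dimension to the remainder. ∎

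### 5.2 Removing One Attribute

**Lemma 4.** *Let $M$ have type $(a,b,w)$ and rank $d$, with $a,b\ge1$. Assume that $w\ge1$ or that $M$ is flat. Within any infinite $J\subseteq I$, there are a row limit $M_1$ and a column limit $M_2$, of ranks $r_1$ and $r_2$, such that one of the following holds.*

1. *We have $w\ge1$, and some flat form of type $(a,b,w-1)$ has rank at most $d$.*
2. *Some form $E$ of type $(a-1,b-1,w)$ satisfies $d\ge r_1+r_2+\operatorname{rank}E$. If $M$ is flat, so is $E$.*
3. *We have $w\ge1$ and $d\ge r_1+r_2$. Moreover, there are a joint limit $T$ of $M$, a column limit $G$ of $M_1$ and a row limit $H$ of $M_2$ with*
$$\operatorname{rank}T\le d-(r_1-\operatorname{rank}G)-(r_2-\operatorname{rank}H).$$

*Proof.* Write $M=\langle L\,\cdot,R\,\cdot\rangle$, where $L$ and $R$ map onto $\mathbb R^d$. Apply Lemma 3 to the maps $LA_s$ on $\Phi_{a+w-1}$ and $RB_s$ on $\Psi_{b+w-1}$. On a common infinite subset of $J$,

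$$LA_s=\sum_i\sigma_i(s)L_i,\qquad RB_s=\sum_j\tau_j(s)R_j.$$

By (S2), the images of the $L_i$ span $\mathbb R^d$, and so do the images of the $R_j$. The forms $M_1=\langle L_1\,\cdot,R\,\cdot\rangle$ and $M_2=\langle L\,\cdot,R_1\,\cdot\rangle$ are a row limit and a column limit. Their ranks are $r_1=\operatorname{rank}L_1$ and $r_2=\operatorname{rank}R_1$.

Put $C_{ij}=\langle L_i\,\cdot,R_j\,\cdot\rangle$. Let $j^*$ be the least $j$ with $C_{1j}\ne0$, and let $i^*$ be the least $i$ with $C_{i1}\ne0$. Both exist by the spanning property. Then $G=C_{1j^*}$ is a column limit of $M_1$, and $H=C_{i^*1}$ is a row limit of $M_2$. Both have type $(a-1,b-1,w)$. Also put

$$T_s=M(A_s\,\cdot,B_s\,\cdot)=\sum_{i,j}\sigma_i(s)\tau_j(s)C_{ij}.$$

*Suppose that $C_{11}\ne0$.* Then $T_s/(\sigma_1(s)\tau_1(s))\to C_{11}$, so $C_{11}$ is a joint limit. Thus $w\ge1$, and $C_{11}$ has type $(a,b,w-1)$. In particular, it is nonpositive when $|x\cap y|=w$. Since $C_{11}=G$, it is also nonnegative there. It is therefore flat, and case 1 holds.

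*Suppose that $C_{11}=0$.* Then $i^*,j^*\ge2$. Define

$$Z_s=\Big\langle\sum_{i<i^*}\sigma_i(s)L_i\,\cdot,\ \sum_{j<j^*}\tau_j(s)R_j\,\cdot\Big\rangle.$$

The first map takes values in $(\operatorname{im}R_1)^\perp$, which has dimension $d-r_2$ and contains $\operatorname{im}L_1$. The second map takes values in $(\operatorname{im}L_1)^\perp$. So $Z_s$ factors through $(\operatorname{im}R_1)^\perp/\operatorname{im}L_1$, and

$$\operatorname{rank}Z_s\le d-r_1-r_2. \tag{11}$$

Let $\omega_s=\sigma_1(s)\tau_{j^*}(s)+\sigma_{i^*}(s)\tau_1(s)$. The difference $T_s-Z_s$ consists of the terms with $i\ge i^*$ or $j\ge j^*$. Except for $(1,j^*)$ and $(i^*,1)$, all of these have coefficient $o(\omega_s)$. Along a subsequence, for some $\lambda\in[0,1]$,

$$T_s=Z_s+\omega_s\,(E+o(1)),\qquad E=\lambda G+(1-\lambda)H. \tag{12}$$

Both $G$ and $H$ are nonnegative on disjoint pairs, and by (S1) each is positive on some disjoint pair. Hence $E\ne0$, and $E$ has type $(a-1,b-1,w)$. It is flat if $M$ is.

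If $T_s/\omega_s\to0$ along a subsequence, then $Z_s/\omega_s\to-E$. By (11), case 2 holds.

Otherwise, along a subsequence, $\omega_s/\|T_s\|\to\mu<\infty$ and $T_s/\|T_s\|\to T$. The form $T$ is a joint limit, so $w\ge1$. By (11) and (12), the rank of $T-\mu E$ is at most $d-r_1-r_2$. Since $\operatorname{rank}E\le\operatorname{rank}G+\operatorname{rank}H$, case 3 holds. ∎

### 5.3 Counting Dimensions

**Lemma 5.** *A flat form of type $(a,b,w)$ has rank at least $D(a,b)$.*

*Proof.* We use induction on $a+b+w$. If $a=0$ or $b=0$, the claim says only that the form is nonzero. Otherwise apply Lemma 4. Cases 1 and 3 give a flat form of type $(a,b,w-1)$ and no larger rank. In case 2, the forms $M_1,M_2,E$ are flat, and the claim follows from (4). ∎

**Lemma 6.** *Every form of type $(a,b,w)$ has rank at least $\min\{\tfrac23D(a,b),\,w+1\}$.*

*Proof.* We again use induction on $a+b+w$. If one of $a,b,w$ is zero, the claimed bound is at most 1. Otherwise apply Lemma 4 to the form, whose rank we call $d$.

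Case 1 follows from Lemma 5. Case 2 follows from the induction hypothesis and (4). In case 3, if $\operatorname{rank}T<d$, then

$$d\ge1+\min\{\tfrac23D(a,b),\,w\},$$

which suffices.

It remains to treat case 3 with $\operatorname{rank}T=d$. Then $\operatorname{rank}G=r_1$ and $\operatorname{rank}H=r_2$. We claim that $r_1\ge D(a-1,b)$. This is immediate for $a=1$.

For $a\ge2$, apply Lemma 4 to $M_1$, taking $J$ to be the set along which $G$ was obtained. The resulting column limit is a positive multiple of $G$, so it has the full rank $r_1$. The resulting row limit has positive rank. Their ranks sum to more than $r_1$, which excludes cases 2 and 3 for $M_1$. Case 1 gives a flat form of type $(a-1,b,w-1)$ and rank at most $r_1$. The claim now follows from Lemma 5.

By symmetry, $r_2\ge D(a,b-1)$. The last term in (4) is no larger than either of the other two, so

$$d\ge r_1+r_2\ge D(a-1,b)+D(a,b-1)\ge\tfrac23D(a,b).\qquad∎$$

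*Proof of Theorem 3.* Negating $\pi$ and $v$ if necessary, assume that $\pi(k)=+1$ and $\pi(k-1)=-1$. Fix $a+b=k+1$, and take $w=D(a,b)$ and $p_{\max}=k+1+w$. For $|x|=a+w$ and $|y|=b+w$,

$$\operatorname{dist}(x,y)=k+1+2(w-|x\cap y|).$$

The score is therefore positive when $|x\cap y|\le w$ and negative when $|x\cap y|=w+1$. It defines a form of type $(a,b,w)$, whose rank is at most the dimension of the embedding. Lemma 6 and (5) complete the proof. ∎

## 6 Theoretical Comparisons

Table 1 compares the bounds for the ball $\operatorname{dist}<k$. For a zero test of dimension $r$, we charge $\binom{r+1}{2}+1$ for squaring, which is slightly better than the bound $r^2+1$ used in [6].

**Table 1.** Dimension bounds for sign embeddings of Hamming balls.

| $k$ | Determinant test [6], squared | Theorem 1, squared | Theorem 2 | Recurrent lower bound (Theorem 3) |
|---|---|---|---|---|
| 2 | 22 | 11 | **7** | 4 |
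| 3 | 211 | 37 | **17** | 9 |
| 4 | 2,486 | 137 | **41** | 17 |
| 5 | 31,879 | 529 | **99** | 42 |
| 8 | 82,824,886 | 32,897 | **1,393** | 454 |
| Exponential base | 16 | 4 | $1+\sqrt2$ | $1+\sqrt2$ |

The last two columns apply to every rule of order $k$. For recurrent encoders, the last sign change of a rule thus determines its dimension up to a factor $O(k)$, no matter how often the rule changes sign earlier. For the matrix "distance exactly $k$" studied in [6], Theorem 2 gives sign-rank at most $d_{k+1}$.

These comparisons concern dimension alone. The scale $\varepsilon$ in Lemma 2 is chosen anew for each attribute, and we give no bound on the numerical precision or the margin. Margin and dimension are different measures of an embedding [10, 13].

## 7 Conclusion and Future Work

We have determined the support-rank of the Hamming distance threshold exactly, and with it the optimal mistake bound for learning Hamming balls without false positives. We have also reduced the upper bound on the dimension complexity of these balls from about $16^k$ to $O((1+\sqrt2)^k)$. The new base is optimal for linear recurrent encoders on an unbounded vocabulary.

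**Future work.** Theorem 3 uses both assumptions of its model: the hidden state is finite-dimensional, and one pair of encoders serves all vocabulary sizes. We conjecture that the base $1+\sqrt2$ is also optimal for arbitrary embeddings, but we have not proved this. It would also be useful to find the optimal base for large alphabets, and to bound the precision needed in dimension $d_k$.
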